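# The Limit of Iterated Johnson Transformations in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The difficulty of estimating a density with a global bandwidth is measured by a scale-free roughness $G$. Yang and Marron showed that one Johnson transformation lowers $G$ if a first-order condition holds and the support is bounded or truncated. We determine how far repeated transformations, with changes of location and scale between them, can lower it. For every density that decreases rapidly together with two derivatives, the best value after $k$ steps converges to a constant depending only on the quantile levels at which the density vanishes. This constant is Terrell's universal lower bound exactly when the set where the density is positive is an interval. No first-order condition or truncation is needed. For beta densities with parameters above $5/2$, multiplied by a positive factor of Hölder smoothness $s>2$, the worst-case excess after $k$ steps is $k^{-2(s-2)+o(1)}$. Stepwise descent can fail: for every $k$ there are smooth densities with arbitrarily large $G$ that every nontrivial sequence of at most $k$ steps makes rougher. All results concern the population value of $G$.

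KEY WORDS: Global bandwidth; Johnson Family; Maximal smoothing; Rate of convergence; Schwarzian derivative; Transformation.

## 1. INTRODUCTION

The kernel estimator
$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)\tag{1.1}$$
smooths by the same amount everywhere, so it does badly on a density with, say, a narrow peak and a long tail. One remedy is to transform the data, smooth on the new scale, and transform back. Wand, Marron and Ruppert (1991) chose the transformation from a parametric family by minimizing a roughness functional $G$. Yang and Marron (1999) used the three families of Johnson (1949) and proposed repeating the step.

Their main result, Theorem 5.2, concerns one small step. They compute the derivative of $G$ along each family in terms of two functionals $A(f)$ and $B(f)$. It follows that some family lowers $G$ if $f$ is $C^3$, has bounded support, and satisfies $A(f)^2+B(f)^2>0$. Their Theorem 5.3 treats unbounded support by truncation. They support the iteration itself by examples and simulation. This leaves open which densities can be improved at all, how low $G$ can be driven, and how many steps are needed. We answer the first two questions for a class containing all the densities they consider, and the third for densities of beta type.

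Related statistical work includes Ruppert and Cline (1994) and Hössjer and Ruppert (1995), who iterate a nonparametric transformation to reduce bias, and Bean, Xu and MacEachern (2016), who use transformations in Bayesian density estimation. We know of no earlier result on the limit of the Johnson iteration.

The principle that a few flows can generate a dense set of diffeomorphisms comes from control theory; see Agrachev and Sarychev (2022). On the line, Cai and Duan (2025) obtain locally uniform approximation from affine fields and one locally Lipschitz field that is not a polynomial of degree at most two. Cheng, Li, Lin and Shen (2026) characterize the flow time needed for uniform approximation. Our problem has further features. The functional $G$ depends on three derivatives of the transformation and on its tails, the inverses of Johnson maps are not available, and the cost is the number of steps.

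Section 2 gives the setting. Section 3 states the limit, the rate, and the failure of stepwise descent. Section 4 gives conclusions, and the proofs are in the Appendix.

## 2. THE THEORY AND METHOD

Write $R(\psi)=\int\psi^2$, and let $F_f$ and $\sigma(f)$ be the distribution function and standard deviation of a density $f$. Put
$$G(f)=\sigma(f)R(f'')^{1/5},$$
with $G(f)=\infty$ unless $f$ has finite variance and lies in the Sobolev space $H^2(\mathbb R)$. After scaling to unit variance, the smallest asymptotic mean integrated squared error of (1.1) is $C(K)n^{-4/5}G(f)$.

Terrell (1990) showed that $G\ge G_*=(35/243)^{1/5}\approx0.679$, with equality for the beta$(4,4)$ density $\beta(x)=\frac{35}{32}(1-x^2)_+^3$. We need the remainder in this inequality. If $q\in H^2(\mathbb R)$ is a density with mean $0$ and variance $1/9$, then
$$R(q'')-35=R(q''-\beta'')+105\{q(-1)+q(1)\}+\tfrac{315}2\int_{|x|>1}(5x^2-1)q.\tag{2.1}$$
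To verify this, integrate $\int\beta''(q-\beta)''$ by parts twice. Use $\beta''(\pm1)=0$, $\beta'''(\pm1)=\mp105/2$ and $\beta''''=\frac{315}4(1-5x^2)$ on $[-1,1]$, and the fact that $q$ and $\beta$ have the same mass and second moment. In particular, the minimizer is unique up to location and scale.

The Johnson Families are
$$g_{1,c}(x)=\frac{\log(1+cx)}c,\qquad g_{2,c}(x)=\frac{\operatorname{arsinh}(cx)}c,\qquad g_{3,c}(x)=\frac{\operatorname{artanh}(cx)}c,$$
where $c\in\mathbb R$ and $c=0$ gives the identity. A *chain* of length $k$ is a composition of $k$ such maps, with increasing affine maps allowed before, between and after them. It is *admissible* for $f$ if it is defined on the smallest open interval that carries $f$. It is *centered* if, when it is applied to $X\sim f$, the argument of each Johnson map has mean zero. The steps of a centered chain are the ones analyzed by Yang and Marron. Their upper bound on $|c|$ plays no role once rescaling is allowed.

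Let $W_\#f$ be the density of $W(X)$, and define
$$G_k(f)=\inf\{G(W_\#f):W\text{ an admissible chain of length at most }k\}.$$
Let $G_k^0(f)\ge G_k(f)$ be the same infimum over centered chains.

For an increasing diffeomorphism $g$, put $Ng=g''/g'$, and let $Sg=(Ng)'-\frac12(Ng)^2$ be the Schwarzian derivative. Then
$$N(g\circ h)=(Ng\circ h)h'+Nh,\qquad S(g\circ h)=(Sg\circ h)h'^2+Sh.\tag{2.2}$$
If $q=g_\#f$, differentiating $q\circ g=f/g'$ twice gives
$$R(q'')=\int\Big[f''-3(Ng)f'+\big\{\tfrac32(Ng)^2-Sg\big\}f\Big]^2(g')^{-5}\,dx.\tag{2.3}$$

A diffeomorphism cannot remove an interior zero of $f$ or change its quantile level. It therefore preserves the set
$$Z(f)=\{F_f(x):f(x)=0\}\cap(0,1).$$
Hence no diffeomorphism can bring $G$ below
$$\Gamma(f)=\inf\{G(q):q\in H^2(\mathbb R)\text{ a density with }Z(q)\supseteq Z(f)\}.\tag{2.4}$$

## 3. THE EFFECTIVENESS OF ITERATED JOHNSON FAMILIES

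The first theorem says that zeros are the only obstruction. It uses one assumption.

- **C.** $f\in H^2(\mathbb R)$, and $\int|x|^m(f^2+f'^2+f''^2)\,dx<\infty$ for every $m\geq 0$.

This is weaker than assumption A2 of Yang and Marron, which requires three continuous, rapidly decreasing derivatives.

**Theorem 3.1** *Let $f$ be a density satisfying C.*

1. *$G_k(f)\downarrow\Gamma(f)$ as $k\to\infty$, and chains from Family 2 alone give the same limit. If $f$ has bounded support, then also $G_k^0(f)\downarrow\Gamma(f)$.*
2. *The infimum (2.4) is attained. It equals $G_*$ if and only if $\{f>0\}$ is an interval.*
3. *If no admissible chain lowers $G(f)$, then $f$ is a polynomial of degree six on each component of $\{f>0\}$. If in addition there is only one component, then $f$ is beta$(4,4)$ up to location and scale.*

For example, every finite normal mixture can be brought arbitrarily close to $G_*$. So can every Student, lognormal, gamma or beta density, since one Johnson step turns each of these into a positive density satisfying C.

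On the whole line, the freedom to choose locations cannot be given up. Let $f$ be even and positive, with $f(0)<f(x_0)$ for some $x_0$. Only Family 2 is admissible, and a centered chain has its largest derivative at $0$. The transformed density is thus symmetric, with central value at most $f(0)/f(x_0)$ times its maximum. By (2.1), $G\to G_*$ would force uniform convergence to $\beta$ after standardization. So $\lim G_k^0(f)>G_*$.

We next count the steps. Fix $\alpha_0,\alpha_1>5/2$, which is the range in which the beta$(\alpha_0,\alpha_1)$ density $b$ on $[0,1]$ has finite $G$. For $s>2$ and $M>0$, let $\mathcal B$ be the class of densities $f=be^{h}$ with Hölder norm $\|h\|_{C^s[0,1]}\le M$.

**Theorem 3.2** *For every $\delta>0$ there are $\gamma,C>0$, depending only on $\alpha_0,\alpha_1,s,M,\delta$, such that for all $k\ge2$,*
$$\gamma\,(k\log k)^{-2(s-2)}\le\sup_{f\in\mathcal B}\{G_k(f)-G_*\}\le\sup_{f\in\mathcal B}\{G_k^0(f)-G_*\}\le Ck^{-2(s-2)+\delta}.$$

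The upper bound uses only centered steps. The lower bound allows all three families, with no restriction on locations or parameters.

Theorem 3.1 removes the condition $A^2+B^2>0$ by allowing several steps. The last theorem shows that their number cannot be bounded, even for densities far from optimal.

**Theorem 3.3** *For every $k\ge1$ and $M<\infty$ there is a $C^\infty$ density $f$, with $\{f>0\}$ a bounded interval and $G(f)>M$, such that $G(W_\#f)>G(f)$ for every non-affine admissible chain $W$ of length at most $k$.*

A procedure that searches $k$ steps ahead and accepts only improvements never moves from this $f$, although $G_j(f)\to G_*$. Already for $k=1$, the theorem shows that the informal conclusion of Yang and Marron, that some Johnson Family suits any given density, needs their first-order condition.

## 4. CONCLUSIONS

1. Under C, iterated Johnson transformations do as well in the limit as arbitrary diffeomorphisms. They approach Terrell's bound exactly when $\{f>0\}$ is an interval.
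2. On $\mathcal B$, coming within $\varepsilon$ of that bound takes $\varepsilon^{-1/(2s-4)+o(1)}$ steps in the worst case.
3. Descent with any fixed search depth can stop at an arbitrarily large value of $G$.

As in Section 5 of Yang and Marron, these statements concern the population roughness on the transformed scale. We have not studied the choice of a long chain from data, or the error after transforming back. The gap between the logarithmic factor and $k^\delta$ in Theorem 3.2 also remains.

## APPENDIX

All diffeomorphisms are increasing. The positive constants $C$ and $\gamma$ may change from line to line, and $n$ no longer denotes a sample size.

Theorems 3.1 and 3.2 rest on the approximation in Lemma A.4, which we reach through three preliminary lemmas. The first is a version, with continuous parameters, of a known principle for subsemigroups of nilpotent groups; compare Abels and Vinberg (2020). Let $\mathcal J_p$ be the group of jets $x+a_2x^2+\dots+a_px^p$ under composition modulo $x^{p+1}$.

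**Lemma A.1** *For each $p\ge3$ there are finitely many indices $j_i\in\{1,2\}$ and continuous functions $c_i$ on $\mathcal J_p$ such that, for every $\psi\in\mathcal J_p$, the composition of the maps $g_{j_i,c_i(\psi)}$ has jet $\psi$ at $0$.*

*Proof.* By (2.2), $g\mapsto(Ng(0),Sg(0))$ identifies $\mathcal J_3$ with the additive group $\mathbb R^2$. It sends $g_{1,c}$ to $(-c,c^2/2)$, $g_{1,c}\circ g_{1,-c}$ to $(0,c^2)$, and $g_{2,c}$ to $(0,-c^2)$. This proves the case $p=3$.

Assume the lemma for $p$. In $\mathcal J_{p+1}$ the elements $z_t=x+tx^{p+1}$ are central, and the commutator of $x+x^2$ and $x+x^p$ is $z_{\pm(p-2)}$. Choose compositions $\phi_\pm$ and $\psi_\pm$ that represent these two jets and their inverses in $\mathcal J_p$. In $\mathcal J_{p+1}$ they are correct up to central factors. Hence $\phi_+^n\psi_+^n\phi_-^n\psi_-^n$ and $\psi_+^n\phi_+^n\psi_-^n\phi_-^n$ have the form $z_t$ with $t=\pm(p-2)n^2+O(n)$, and for large $n$ the two signs are opposite.

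Multiplying all parameters by $r\ge0$ changes $z_t$ to $z_{r^pt}$. Using both compositions, we therefore obtain every $z_t$ with parameters continuous in $t$. To represent an element of $\mathcal J_{p+1}$, match it in $\mathcal J_p$ and then correct the central remainder. Q. E. D.

Put $\lambda(u)=1/(1+e^{-u})$ and $\ell=1-\lambda$. For a diffeomorphism $W$ of $[0,1]$, write $\widetilde W=\lambda^{-1}\circ W\circ\lambda$. Given a density on $[0,1]$, call a chain *regular* if it is centered, uses only Families 1 and 2, is defined on the closed interval $[0,1]$, and maps it onto itself.

A *sweep* of duration $T$ is the flow map, over a time interval of length $T$, of
$$\dot u=\pm\{1+a(t)\ell(u)\},\tag{A.1}$$
where the sign is fixed, $a$ is continuous, and $1/C_0\le1+a\le C_0$. Translations and inverses of sweeps are sweeps. We approximate a sweep by matching jets on short time intervals, as in high-order composition methods for differential equations (Hairer, Lubich and Wanner 2006).

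**Lemma A.2** *For a sweep $\Psi$, the function $\log\Psi'$ and each of its derivatives have bounds that depend only on $C_0$ and the order. For each integer $p\geq1$ there are $C,h_0>0$, depending only on $p$ and $C_0$, with the following property. If $0<h\le h_0$ and $(1+T)h^p\le1$, then every density on $[0,1]$ has a regular chain $W$ of length at most $C(1+T)/h$ with*
$$\|\widetilde W-\Psi\|_{C^3(\mathbb R)}\le C(1+T)h^p.$$

*Proof.* The speed in (A.1) is at least $1/C_0$, so $\int|\ell^{(j)}(u(t))|\,dt\le C_j$ for $j\ge1$. The first assertion follows by induction on differentiating $\log\Psi'=\pm\int a(t)\ell'(u(t))\,dt$.

In the coordinate $y=\lambda(u)$, equation (A.1) reads $\dot y=y(1-y)\{b_0(t)+b_1(t)y\}$ with bounded $b_0,b_1$. Let $\Phi$ be its flow over a time $\varepsilon^2\le h$. Then $\psi(z)=\varepsilon\Phi(z/\varepsilon)$ is a time-one map of
$$\dot z=z(\varepsilon-z)(\varepsilon b_0+b_1z).$$
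So $\psi$ is holomorphic and bounded on a fixed disc about $0$, and $\psi'(0)\asymp1$. The jet $\psi_0\in\mathcal J_{2p+2}$ of $\psi/\psi'(0)$ thus lies in a fixed bounded set.

For each jet $\chi$ in the closed unit ball about $\psi_0$, take the composition given by Lemma A.1. Apply it to $\varepsilon Y$, where $Y$ has the given density, but replace each step $g$ by
$$z\mapsto\{g(z-\mu)-g(-\mu)\}/g'(-\mu),$$
where $\mu$ is the mean of the current variable. All these variables are $O(\varepsilon)$. The resulting centered chain $V_\chi$ is therefore holomorphic and bounded on a fixed disc. Its jet is $\chi+e(\chi)$, where $e$ is continuous and $O(\varepsilon)$.

By Brouwer's theorem, $\chi=\psi_0-e(\chi)$ for some $\chi$. For this choice, $\psi'(0)V_\chi(\varepsilon y)/\varepsilon=\Phi(y)+O(\varepsilon^{2p+2})$ on the disc $|y|\le2$. Rescale this chain so that it fixes $1$. Cauchy's estimates then give a regular chain $V$ of bounded length such that $E=V\circ\Phi^{-1}$ is within $O(h^{p+1})$ of the identity in $C^4[0,1]$. Since
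$$\widetilde E(u)-u=\log\frac{E(y)}y-\log\frac{1-E(y)}{1-y},$$
we have $\|\widetilde E-\mathrm{id}\|_{C^3(\mathbb R)}=O(h^{p+1})$.

Divide the time interval into at most $1+T/h$ such pieces and treat them in order, each with the density produced so far. If $\Psi_i$ is the exact flow over the first $i$ pieces, then $\Psi^{-1}\circ\widetilde W$ is the composition of the maps $\Psi_i^{-1}\circ\widetilde E_i\circ\Psi_i$. By the first assertion, each of these is within $O(h^{p+1})$ of the identity in $C^3$. The sum of the errors is $O((1+T)h^p)=O(1)$, so the chain rule gives the result. Q. E. D.

A slowly varying sweep nearly realizes a prescribed diffeomorphism. For $\Lambda\ge1$, write $r=O_\Lambda(\eta)$ if $\|r^{(j)}\|_\infty\le C_j\eta\Lambda^{-j}$ for all $j\ge0$.

**Lemma A.3** *Let $A$ be a diffeomorphism of $\mathbb R$ with $A'\ge1/C_0$. Suppose $a=A'-1$ is supported in $[-t_0,t_0]$ and $a=O_\Lambda(\eta)$, where $\eta\le1$. Let $u(t,\xi)$ solve $\dot u=-1-a(t)\ell(u)$, with $u=\xi-t$ for $t\le-t_0$. Put $\Sigma(\xi)=u(t_0,\xi)+A(t_0)$. Then*
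$$\Sigma-A=O_\Lambda(\eta).$$
*If $a$ is constant on $[\xi-r,\xi+r]$, then $(\Sigma-A)^{(j)}(\xi)=O(e^{-\gamma r})$ for $1\le j\le4$, and also for $j=0$ if the constant is zero. The bounds do not depend on $t_0$.*

*Proof.* Put $U(\tau,\xi)=u(\xi+\tau,\xi)$. Integrating the equation gives
$$U=-\tau-\int_{-\infty}^\tau a(\xi+v)\ell(U(v,\xi))\,dv,\qquad\Sigma(\xi)-A(\xi)=\int a(\xi+\tau)\{1_{\tau>0}-\ell(U)\}\,d\tau.\tag{A.2}$$
Since $\partial_\tau U\le-1/C_0$, the integral of $\ell(U)$ up to the zero of $U$ is bounded. By the first formula, that zero occurs at a bounded $\tau$. Hence $1_{\tau>0}-\ell(U)$ and all $\ell^{(i)}(U)$ with $i\ge1$ are $O(e^{-\gamma|\tau|})$.

We claim that $|\partial_\xi^jU|\le C_j\Lambda^{-j}(1+\tau_+)$ for $j\ge1$. The function $Y=\partial_\xi^jU$ vanishes for very negative $\tau$ and solves
$$\partial_\tau Y=-a\,\ell'(U)Y-a^{(j)}\ell(U)+\rho_j.$$
Each term of $\rho_j$ contains lower derivatives of $U$ and a factor $\ell^{(i)}(U)$ with $i\ge1$. By induction, $\rho_j=O(\Lambda^{-j}e^{-\gamma|\tau|})$. The coefficient of $Y$ has bounded $L^1$ norm, so Gronwall's inequality proves the claim. Differentiating the second formula in (A.2) now gives $\Sigma-A=O_\Lambda(\eta)$.

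If $a$ is constant on $[\xi-r,\xi+r]$, the terms containing derivatives of $a$ vanish for $|\tau|\le r$. The same induction then gives $\partial_\xi^jU=O(e^{-\gamma r})$ for $\tau\le r$. The range $|\tau|>r$ contributes $O(e^{-\gamma r})$ to the second integral in (A.2) and to its derivatives. The last assertion follows. Q. E. D.

**Lemma A.4** *Fix $s>2$, $M$ and $0<\delta\le1$. For all large $n$ the following holds. Let $H$ be a diffeomorphism of $\mathbb R$ with $\|\log H'\|_{C^s}\le M$ and $H(u)=u$ for $|u|\ge n^\delta$. Then every density on $[0,1]$ has a regular chain $W$ of length at most $n^{1+4\delta}$ with*
$$\|\widetilde W-H\|_{C^3(\mathbb R)}\le C(s,M,\delta)\,n^{2-s}.$$

*Proof.* We magnify $H$ until it varies slowly, realize it by sweeps, and undo the magnification.

Convolve $H$, at scale $1/n$, with a smooth compactly supported kernel whose moments of orders $1,\dots,\lceil s\rceil$ vanish. The result $H_n$ is the identity outside $[-L,L]$, where $L=2n^\delta$. It satisfies
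$$\|H_n-H\|_{C^3}\le Cn^{2-s},\qquad H_n'\ge\gamma,\qquad|H_n^{(j+1)}|\le C_jn^j.$$
Put $\Lambda=n^\delta$, choose $\Omega=2^d\in[n\Lambda,2n\Lambda)$, and let $A_0(u)=\Omega H_n(u/\Omega)$. Fix a smooth $\chi$ with $1_{[-2,2]}\le\chi\le1_{[-3,3]}$.

Suppose that $A_i$ is the identity outside $[-t_i,t_i]$, where $t_i=3^i\Omega L$, and that $A_i'-1=O_\Lambda(\Lambda^{-i})$. This holds for $i=0$. Let $\Sigma_i$ be the map that Lemma A.3 assigns to $A_i$. Then $\Sigma_i'=O_\Lambda(1)$, and $\Sigma_i'\ge\gamma$ by Lemma A.2. Hence
$$r_i=(A_i-\Sigma_i)\circ\Sigma_i^{-1}=O_\Lambda(\Lambda^{-i}).$$
Moreover, $r_i=O(e^{-\gamma\Omega})$ in $C^4$ outside $[-2t_i,2t_i]$. So $A_{i+1}=\mathrm{id}+\chi(\cdot/t_i)r_i$ satisfies the induction hypothesis, and $A_i=A_{i+1}\circ\Sigma_i+O(e^{-\gamma\Omega})$. For any fixed $m$ we obtain
$$\|\Sigma_{m-1}\circ\dots\circ\Sigma_0-A_0\|_{C^3}=O(\Lambda^{1-m}).\tag{A.3}$$

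Next apply Lemma A.3 with $A(0)=0$ and $a(t)=\chi(t/(2\Omega L))$, and put $D=\Sigma-\Sigma(0)$. Then $D(\xi)=2\xi+O(e^{-\gamma\Omega})$ in $C^4[-3\Omega L,3\Omega L]$. It follows that
$$\|D^{-d}\circ A_0\circ D^d-H_n\|_{C^3(\mathbb R)}=O(e^{-\gamma\Omega}).$$
Indeed, for $|u|\le2L$ all intermediate points stay in that interval. For $|u|>2L$ we have $|D^d(u)|>\Omega L$, and both maps are the identity.

By Lemma A.2, the first four derivatives of $D^{\pm1}$ are bounded. Since $d=O(\log n)$, composition with these maps amplifies $C^3$ errors by at most a fixed power of $n$. In view of (A.3), we may therefore fix $m$ so that
$$D^{-d}\circ\Sigma_{m-1}\circ\dots\circ\Sigma_0\circ D^d$$
is within $O(n^{-s})$ of $H_n$ in $C^3$.

This map is a composition of $O(\log n)$ sweeps, each of duration $O(\Omega L)$. Replace them in order by the chains of Lemma A.2, with $h=n^{-\delta}$. Errors are again amplified by at most a power of $n$, and this power does not depend on $p$. For large $p$ the total error is $O(n^{-s})$. The length is $O(\Omega Lh^{-1}\log n)=O(n^{1+3\delta}\log n)$. Q. E. D.

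**Proof of Theorem 3.1.** We saw in Section 2 that $G_k(f)\ge\Gamma(f)$.

*Step 1: for bounded support, diffeomorphisms approach $\Gamma(f)$.* Let $f$ be supported in $[0,1]$, and let $I_1,I_2,\dots$ be the components of $\{f>0\}$. Take $q$ as in (2.4) with $G(q)<\infty$, and put $J_i=F_q^{-1}(F_f(I_i))$. The open intervals $J_i$ have the same order and masses as the $I_i$.

Because $Z(q)\supseteq Z(f)$, the density $q$ vanishes at each finite endpoint of $J_i$. So does $q'$, since $q\ge0$. Thus $q\in H_0^2(J_i)$, and likewise $f\in H_0^2(I_i)$. Such a function is the $H^2$ limit of its products with cutoffs compactly supported in the interval.

Fix $\delta>0$. Choose $n$ so that $r=\sum_{i>n}f1_{I_i}$ has $R(r'')\le\delta^6$. For $i\le n$, cut off $q$ on $J_i$ and restore its mass there, so that this piece is supported inside a bounded open interval $J_i'\subset J_i$. We can do this while changing $\sigma(q)$ and $R(q'')$ by less than $\delta$. Choose a smooth diffeomorphism $T_0$ with $T_0(0)=0$, with slope $\delta$ off $I_1\cup\dots\cup I_n$, and with $|T_0(I_i)|=|J_i'|$ for $i\le n$.

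Let $Y$ have the modified density $q$, and put $X=F_f^{-1}(F_q(Y))$. If $Y\in J_i'$ with $i\le n$, let $Y'$ be its image under the translation taking $J_i'$ to $T_0(I_i)$. Otherwise let $Y'=T_0(X)$. The function $\pi(y)=|(-\infty,y]\cap\bigcup_{i\le n}J_i'|$ is 1-Lipschitz, and $|Y'-\pi(Y)|\le\delta$. So the density $p$ of $Y'$ satisfies
$$\sigma(p)\le\sigma(q)+\delta,\qquad R(p'')\le R(q'')+\delta^{-5}R(r'')\le R(q'')+\delta.$$

It remains to approximate $p$ by images of $f_0=T_{0\#}f$. The two densities agree off the intervals $T_0(I_i)$, $i\le n$. On each of these intervals replace $p$ by
$$\bar p=\{1-(1-\eta)\chi\}f_0+\kappa p,$$
where $\chi$ is a cutoff, $\eta>0$, and $\kappa$ restores the mass. As $\chi f_0\to f_0$ and $\eta\to0$, we have $\bar p\to p$ in $H^2$. On each interval, $\bar p$ is positive and equals $f_0$ near the ends. The monotone map carrying $f_0$ to $\bar p$ there is thus the identity near the ends. It solves $T_1'=f_0/(\bar p\circ T_1)$, so it is an $H^3$ diffeomorphism. Extend it by the identity elsewhere.

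By (2.3), $T\mapsto G(T_\#f)$ is continuous on the set $\{T\in H^3[0,1]:T'>0\}$. Smoothing $T_1\circ T_0$ and letting $\delta\to0$ shows that the infimum of $G(T_\#f)$ over smooth diffeomorphisms is $\Gamma(f)$.

*Step 2: chains, for bounded support.* By affine changes we may suppose that $f$ is supported in $[1/4,3/4]$ and that a given smooth $T$ maps this interval onto itself. Extend $T$ to a smooth diffeomorphism of $[0,1]$ equal to the identity near the ends. Lemma A.4, applied to $\widetilde T$, gives regular chains converging to $T$ in $C^3[1/4,3/4]$. Hence $G_k^0(f)\to\Gamma(f)$.

As $b\downarrow0$, $\operatorname{arsinh}(x/b)+\log(b/2)\to\log x$ in $C^3$ on compact subsets of $(0,\infty)$. Each Family 1 step of a regular chain can therefore be approximated by an uncentered Family 2 step.

*Step 3: unbounded support.* Let $\phi_n$ be the $n$-fold iterate of $g_{2,c}$, with $c^2=3/n$. On compact sets, $g_{2,c}(x)=x-x^3/(2n)+O(n^{-2})$, with all derivatives. By the convergence of Euler's method, $\phi_n$ tends locally in $C^3$ to the time-one map of $\dot x=-x^3/2$, which is $\phi(x)=x/\sqrt{1+x^2}$.

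We need bounds on the whole line. We have $0<g_{2,c}'\le1$, $|Ng_{2,c}(x)|\le c^2|x|$ and $|Sg_{2,c}|\le c^2$. So (2.2) gives
$$|\phi_n(x)|\le|x|,\qquad\phi_n'\le1,\qquad|N\phi_n(x)|\le3|x|,\qquad|S\phi_n|\le3.$$
There is a constant $m$ with $\cosh z\le(\sinh z/z)^m$, because the ratio of the logarithms has finite limits at $0$ and $\infty$. This inequality says that $1/g_{2,c}'(x)\le\{x/g_{2,c}(x)\}^m$. The product along an orbit telescopes, so
$$1/\phi_n'(x)\le\{x/\phi_n(x)\}^m\le C(1+|x|)^m.$$
The last step uses that $\phi_n$ is odd, increasing and concave on $(0,\infty)$, and that $\phi_n(1)\to2^{-1/2}$.

By C, both $f$ and $f'$ decrease faster than any power. Together with (2.3), this shows that $\phi_\#f\in H^2(\mathbb R)$. This density has bounded support, and $Z(\phi_\#f)=Z(f)$. By Step 2 there is a Family 2 chain $W$ with $G(W_\#\phi_\#f)<\Gamma(f)+\delta$.

The maps $V_n=W\circ\phi_n$ are Family 2 chains. The functions $V_n$, $1/V_n'$, $NV_n$ and $SV_n$ are bounded by a polynomial in $|x|$, uniformly in $n$. Dominated convergence in the variance and in (2.3) gives $G(V_{n\#}f)\to G(W_\#\phi_\#f)$. This proves (1).

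*Step 4: parts (2) and (3).* Standardize a minimizing sequence $q_n$ in (2.4). It is tight and bounded in $H^2$, so a subsequence converges weakly in $H^2$ and locally uniformly to a density $q$ with $G(q)\le\Gamma(f)$. For $u\in Z(f)$, choose $y_n$ with $F_{q_n}(y_n)=u$ and $q_n(y_n)=0$. These points are bounded by Chebyshev's inequality, and any limit point shows that $u\in Z(q)$. So the infimum is attained. By (2.1), it equals $G_*$ exactly when $Z(f)$ is empty, that is, when $\{f>0\}$ is an interval.

If no chain lowers $G(f)$, then $f$ is a minimizer in (2.4). Perturb it by a smooth function of integral zero, compactly supported in a component of $\{f>0\}$. Small perturbations preserve $Z(f)$, so on that component
$$f''''=\text{const}-\frac{5R(f'')}{4\sigma(f)^2}(x-\mu)^2,$$
where $\mu$ is the mean. With (2) and (2.1), this proves (3). Q. E. D.

For the lower bound in Theorem 3.2, we show that a chain of length $k$ is analytic at scale $1/k$ on a set of fixed measure. The use of the Schwarzian derivative to control long compositions is borrowed from one-dimensional dynamics (de Melo and van Strien 1993). The choice of $x_*$ below is the doubling argument of Poláčik, Quittner and Souplet (2007).

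**Lemma A.5** *Let $W$ be a chain of length at most $k$ defined on $J=[1/4,3/4]$. Suppose that $|W|$, $W'$ and $\int_J|SW|$ are at most $C_0$. Then there is a set $\mathcal E\subset[3/8,5/8]$ of measure at least $1/8$ such that $W$ extends holomorphically, with $|W|\le C$, to the disc of radius $\gamma/k$ about each point of $\mathcal E$. The constants depend only on $C_0$.*

*Proof.* Discard the trivial steps; if none remain, there is nothing to prove. Let $w_0(x)=x$. Normalize the output $w_j$ of step $j$ so that $w_{j-1}$ is an affine function of $e_j(w_j)$, where $e_j(w)$ is one of $e^w$, $-e^{-w}$, $\sinh w$ and $\tanh(w/2)$. Put
$$v_j=w_j',\qquad N_j=Nw_j,\qquad\nu_j=(Ne_j)\circ w_j\in[-1,1].$$
Let $\epsilon_j=1$ for a Family 2 step and $\epsilon_j=0$ otherwise. Direct calculation and (2.2) give
$$Sw_j=\sum_{i\le j}\big\{\tfrac12-\tfrac32\epsilon_i(1-\nu_i^2)\big\}v_i^2,\tag{A.4}$$
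$$v_j'=N_jv_j,\qquad N_j'=\tfrac12N_j^2+Sw_j,\qquad\nu_j'=\rho_j(1-\nu_j^2)v_j,\tag{A.5}$$
with constants $\rho_j\in\{0,1,-\frac12\}$.

Let $E=(\sum v_j^2)^{1/2}$, so that $|Sw_j|\le E^2$. For a Family 2 step, $1-\nu_i^2=\operatorname{sech}^2w_i$. Applying (A.4) to the last step gives
$$E\le|2SW|^{1/2}+\sqrt3\sum_iw_i'\operatorname{sech}w_i.$$
Each term of the sum has integral at most $\pi$, whatever the parameters. Hence $\int_JE\le Ck$.

Put $P=\max(E,\max_j|N_j|)$. Suppose $x_0\in[3/8,5/8]$ and $P(x_0)\ge d\ge80$. We claim that
$$\int_{|x-x_0|\le10/d}E\ge e^{-2}.\tag{A.6}$$
Starting from $x_0$, move from the current point $x$ to a point within $5/P(x)$ at which $P$ exceeds $2P(x)$, for as long as this is possible. The process stops at some $x_*$, with $d_*=P(x_*)\ge d$. The $5/d_*$-neighborhood of $x_*$ lies within $10/d$ of $x_0$, and $P\le2d_*$ on it.

Suppose that $E<d_*/2$ throughout the $4/d_*$-neighborhood. Then $|N_j(x_*)|=d_*$ for some $j$, and $N_j'>N_j^2/4$ wherever $|N_j|\ge d_*$ in that neighborhood. So $N_j$ blows up within distance $4/d_*$, to the right if it is positive and to the left if it is negative. This is impossible. Hence $E\ge d_*/2$ at some point of that neighborhood. By (A.5), $|E'|\le2d_*E$ within $1/d_*$ of this point, and (A.6) follows.

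By (A.6) and Fubini's theorem, the points of $[3/8,5/8]$ with $P\ge d$ have measure at most $Ck/d$. Take $d$ to be a large constant multiple of $k$, and let $\mathcal E$ be the remaining points.

Finally, regard (A.4)–(A.5) as a complex differential equation for $(\nu,v,N)$, with norm $\max(\|\nu\|_\infty,\|v\|_2/d,\|N\|_\infty/d)$. At a point of $\mathcal E$ the initial value has norm at most $1$. On the ball of radius $2$, the right side and its Lipschitz constant are at most $Cd$, with $C$ independent of the dimension. Picard iteration gives a holomorphic solution, with all $|N_j|\le2d$, on a disc of radius $\gamma/d$. Integrating $NW$ proves the lemma. Q. E. D.

**Proof of Theorem 3.2.** *Upper bound.* Let $\tilde f=(\lambda^{-1})_\#f$, and let $\alpha$ mean $\alpha_0$ for $u<0$ and $\alpha_1$ for $u\ge0$. Then $\tilde f^{(j)}(u)=O(e^{-\alpha|u|})$ for $j\le2$. At $y=\lambda(u)$, the derivative of $\widetilde F_f$ is
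$$\frac{f(y)\,y(1-y)}{F_f(y)\{1-F_f(y)\}}.$$
This is a positive $C^s[0,1]$ function of $y$, uniformly over $\mathcal B$, with end values $\alpha_0$ and $\alpha_1$. To see this near $0$, write $F_f(y)$ as a constant times $y^{\alpha_0}\int_0^1t^{\alpha_0-1}(1-ty)^{\alpha_1-1}e^{h(ty)}dt$. The other end is symmetric.

Let $\beta_1$ be the beta$(4,4)$ density on $[0,1]$, and put $H_*=\widetilde F_{\beta_1}^{\,-1}\circ\widetilde F_f$. Then $\|\log H_*'\|_{C^s}\le C$ and $|H_*(u)|=\alpha|u|/4+O(1)$. The functional $\mathcal G(H)=G((\lambda\circ H)_\#\tilde f)$ takes its minimum value $G_*$ at $H_*$.

Consider any $H$ with
$$\|\log H'\|_{C^2}\le C,\qquad|H(u)|\le\max(1,\alpha/4)|u|+C.\tag{A.7}$$
For $g=\lambda\circ H$, both $Ng$ and $Sg$ are bounded, and $g'\asymp e^{-|H|}$. The integrand in (2.3) is thus $O(e^{5|H(u)|-2\alpha|u|})$, which is $O(e^{-\gamma|u|})$ because $\alpha>5/2$. The transformed density and its derivative vanish at $0$ and $1$, so it lies in $H^2(\mathbb R)$. The same exponential bound justifies differentiating $\mathcal G(H_*+te)$ twice in $t$ under the integral signs. The first derivative vanishes at the minimum, so for small $\|e\|_{C^3}$,
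$$\mathcal G(H_*+e)-G_*\le C\|e\|_{C^3(\mathbb R)}^2.$$

Let $\chi_0$ be a smooth cutoff equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For a small fixed $\eta>0$, put
$$L=e^{-1/\eta}n^\delta,\qquad\chi(u)=\chi_0\big(\eta\log(|u|/L)\big),\qquad H=\chi H_*+(1-\chi)\,\mathrm{id}.$$
Since $\chi'\cdot(H_*-\mathrm{id})=O(\eta)$, the map $H$ satisfies (A.7) and the hypotheses of Lemma A.4. That lemma gives a centered chain of length at most $n^{1+4\delta}$ with $\widetilde W=H+e$ and $\|e\|_{C^3}\le Cn^{2-s}$. As $H=H_*$ on $[-L,L]$,
$$G(W_\#f)=\mathcal G(H_*+e)+O(e^{-\gamma L})\le G_*+Cn^{-2(s-2)}.$$
Renaming $\delta$ gives the bound for large $k$. For small $k$, use that $G$ is bounded on $\mathcal B$.

*Lower bound.* By monotonicity we may take $k$ large. Let $\chi\in C_c^\infty(0,1)$ be symmetric about $1/2$ and equal to $1$ on $J=[1/4,3/4]$. For a small fixed $\kappa>0$ and every $\omega\ge1$,
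$$f(y)=b(y)+\kappa\omega^{-s}\chi(y)\sin\{\omega(y-\tfrac12)\}$$
belongs to $\mathcal B$. The constants below do not depend on $\omega$.

Let $W$ have length at most $k$, with $G(W_\#f)<\infty$. Normalize it so that $q=W_\#f$ has mean $0$ and variance $1/9$, and put $\varepsilon^2=R(q'')-35$. Since $G(q)^5=(35+\varepsilon^2)/243$, it suffices to bound $\varepsilon$ from below. We may assume that $\varepsilon$ is smaller than a fixed constant.

By (2.1), $\|F_q-F_\beta\|_{H^3(-1,1)}\le C\varepsilon$. As $F_f=F_q\circ W$, the set $W(J)$ lies in a fixed compact subinterval of $(-1,1)$, on which $q\ge\gamma$. From $f=(q\circ W)W'$ and its first two derivatives we get, on $J$,
$$W'\asymp1,\qquad|W''|\le C,\qquad\|W'''\|_{L^2}\le C.$$
Hence Lemma A.5 applies, and $\|F_f-F_\beta\circ W\|_{H^3(J)}\le C\varepsilon$. With $\varphi=(F_b-F_\beta\circ W)'''$, this gives
$$\big\|\varphi-\kappa\omega^{2-s}\sin\{\omega(y-\tfrac12)\}\big\|_{L^2(J)}\le C\varepsilon.\tag{A.8}$$

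The function $F_\beta$ is a polynomial on $[-1,1]$, and $F_b$ is analytic near $J$. So $\varphi$ is holomorphic and $O(k^3)$ on discs of radius $\rho=\gamma/k$ about the points of $\mathcal E$. Now choose
$$m=\lceil(s+3)\log k\rceil,\qquad\omega=\pi em/\rho\asymp k\log k,$$
and put $\Delta\psi(y)=\frac12\{\psi(y)-\psi(y+\pi/\omega)\}$. The operator $\Delta^m$ fixes the sine and has norm at most one from $L^2(J)$ to $L^2(\mathcal E)$. On $\mathcal E$, Cauchy's estimate gives
$$|\Delta^m\varphi|\le\Big(\frac\pi{2\omega}\Big)^mCk^3\,m!\Big(\frac2\rho\Big)^m\le Ck^3e^{-m}\le Ck^{-s}.$$
The sine has $L^2(\mathcal E)$ norm bounded below, because $|\mathcal E|\ge1/8$. Thus (A.8) gives $C\varepsilon\ge\gamma\omega^{2-s}-Ck^{-s}$, and so $\varepsilon\ge\gamma(k\log k)^{2-s}$. Q. E. D.

For Theorem 3.3 we parametrize chains near a base point $x$. Translate $x$ to $0$, and normalize every step to fix $0$ with derivative $1$. The derivative of a step then has one of the forms
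$$\{(1-\zeta_1t)(1-\zeta_2t)\}^{-1}\quad(\zeta_1\le0\le\zeta_2),\qquad\{(1-\zeta t)(1-\bar\zeta t)\}^{-1/2}\quad(\zeta\in\mathbb C).$$
Conversely, each such form is the derivative of a normalized Johnson step. If $V$ is the preceding part of the chain and $z$ is a singular point of the step, the corresponding parameter is
$$\zeta=V'(x)/\{z-V(x)\}.\tag{A.9}$$
Let $\theta=\theta(x)$ list all the parameters, and let $W_\theta$ be the normalized chain. For chains of length $k$, the vector $\theta$ ranges over finitely many closed cones, one for each sequence of forms.

**Lemma A.6** *$W_\theta$ is the identity only if $\theta=0$. For each $k$ there is an $m$ such that, as $\theta\to0$ with $\theta\ne0$,*
$$W_\theta=\mathrm{id}+v+r,\qquad0\ne v\in\mathcal P=\operatorname{span}(t^2,\dots,t^{2m}),\qquad\|r\|=o(\|v\|^2),$$
*where the norm is that of $C^3[-2,2]$.*

*Proof.* If $\theta\ne0$, the inverse of $W_\theta$ is a nonempty composition of the functions $\exp$, $\sinh$ and $\tanh$ with affine maps. It is holomorphic off a closed countable subset of $\mathbb C$, whose complement is connected, and it has a nonzero period. So it cannot equal the identity near $0$.

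The coefficient $b_j(\theta)$ of $t^j$ in $W_\theta$ is continuous and homogeneous of degree $j-1$, and $|b_j|\le(C|\theta|)^{j-1}$. By the first assertion and compactness, there is an $m$ with $\max_{2\le j\le m}|b_j|\ge\gamma$ when $|\theta|=1$. Let $v$ consist of the terms of degrees $2$ to $2m$. Then $\|v\|\ge\gamma|\theta|^{m-1}$, while $\|r\|=O(|\theta|^{2m})$. Q. E. D.

**Proof of Theorem 3.3.** *Step 1: a limiting functional.* For a density $f$ with mean $\mu$, put $\tau_f(x)=\sigma(f)^{-2}\int_x^\infty(y-\mu)f(y)\,dy$. This is a probability density. For increasing $g$, Fubini's theorem and the Cauchy–Schwarz inequality give
$$\int g'\tau_f=\frac{\operatorname{Cov}(g(X),X)}{\sigma(f)^2}\le\frac{\sigma(g_\#f)}{\sigma(f)},\tag{A.10}$$
a variance bound of the type in Cacoullos (1982).

Fix an even $C^\infty$ density $p$ with $\{p>0\}=(-1,1)$, and write $\tau=\tau_p$. Choose even functions $a_n\in C_c^\infty(-1,1)$ with $a_n^2\to\tau$ in $L^1$. If $\omega_n$ grows fast enough, then $f_n=p+\omega_n^{-3/2}a_n\sin(\omega_nx)$ is a density, is positive on $(-1,1)$, and satisfies
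$$f_n\to p\ \text{in }C^1,\qquad R(f_n'')\to\infty,\qquad f_n''^{\,2}/R(f_n'')\to\tau\ \text{weakly as measures}.\tag{A.11}$$
Put $\Phi_n(g)=\log\{G(g_\#f_n)/G(f_n)\}$. By (2.3) and (A.11), $\Phi_n$ converges to
$$\Phi(g)=\log\frac{\sigma(g_\#p)}{\sigma(p)}+\frac15\log\int(g')^{-5}\tau.$$
The convergence is uniform, with two Fréchet derivatives, on a neighborhood of the identity in $C^3[-1,1]$. Indeed, the terms of (2.3) involving $f_n$ or $f_n'$ have relative size $O(R(f_n'')^{-1/2})$, and weak convergence is uniform over bounded sets of Lipschitz functions.

By (A.10) and Jensen's inequality,
$$\Phi(g)\ge\log\int g'\tau+\frac15\log\int(g')^{-5}\tau\ge0=\Phi(\mathrm{id}).$$
Expanding the middle expression gives $D\Phi(\mathrm{id})=0$ and $D^2\Phi(\mathrm{id})[v,v]\ge6\operatorname{Var}_\tau(v')$. So the Hessian is positive definite on the space $\mathcal P$ of Lemma A.6.

*Step 2: the densities.* Consider the map that sends $w\in\mathcal P$ to the linear form
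$$v\mapsto D\Phi(\mathrm{id}+w)[v\circ(\mathrm{id}+w)]$$
on $\mathcal P$. It has a nondegenerate zero at $w=0$. The corresponding maps for $\Phi_n$ converge to it in $C^1$, so for large $n$ they have zeros $w_n\to0$. Put $P_n=\mathrm{id}+w_n$ and $f_n^*=P_{n\#}f_n$. Then
$$D\Phi_n(P_n)[v\circ P_n]=0\qquad\text{for all }v\in\mathcal P.\tag{A.12}$$
Each $f_n^*$ is smooth, and $\{f_n^*>0\}$ is a bounded interval. These densities still satisfy (A.11), so $G(f_n^*)\to\infty$.

We show that $f_n^*$ has the required property for all large $n$. Otherwise, along a subsequence, there are non-affine admissible chains $W_n$ of length at most $k$ with
$$G(W_{n\#}f_n^*)\le G(f_n^*).\tag{A.13}$$
Add identity steps to make the length $k$, and normalize so that $\sigma(W_{n\#}f_n^*)=\sigma(f_n^*)$. We pass to further subsequences freely, and in particular fix the sequence of forms.

*Step 3: the parameters tend to zero.* We first find a finite set $\Xi$ such that $\theta_n(x)$ is bounded on compact subsets of $(-1,1)\setminus\Xi$. Suppose this is known for an initial part $V_n$ of the chain. Then $NV_n$ is locally bounded off $\Xi$. Let $z_n$ be a singular point of the next step. The function $V_n-\operatorname{Re}z_n$ has at most one zero. We may suppose that these zeros converge or are absent, and we add their limit to $\Xi$. On a compact set avoiding $\Xi$, for a small fixed $\eta$ and large $n$,
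$$|z_n-V_n(x)|\ge\min_\pm|V_n(x\pm\eta)-V_n(x)|\ge\gamma V_n'(x).$$
By (A.9), this completes the induction. In particular, $NW_n$ and $SW_n$ are locally bounded off $\Xi$.

By (A.10), $\int W_n'\tau_{f_n^*}\le1$, and $\tau_{f_n^*}\to\tau$ uniformly. Together with the bound on $NW_n$, this makes $W_n'$ locally bounded and equicontinuous off $\Xi$. So we may suppose that $W_n'$ converges there locally uniformly to some $u\ge0$ with $\int u\tau\le1$.

Now use (A.13). Restrict (2.3) to finitely many compact intervals avoiding $\Xi$, replace $(W_n')^{-5}$ by its minimum with a constant, and pass to the limit by (A.11). Monotone convergence then gives $\int u^{-5}\tau\le1$. Since $5u+u^{-5}\ge6$, with equality only at $u=1$, we conclude that $u\equiv1$.

Fix $x_0\in(-1,1)\setminus\Xi$. Every limit point $\theta$ of $\theta_n(x_0)$ has $W_\theta=\mathrm{id}$, so $\theta_n(x_0)\to0$ by Lemma A.6. All normalized steps therefore tend to the identity locally uniformly on $\mathbb C$. By (A.9), $\theta_n(0)\to0$ as well.

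*Step 4: contradiction.* Up to an affine map, Lemma A.6 now gives $W_n=\mathrm{id}+v_n+r_n$, with $0\ne v_n\in\mathcal P$, $v_n\to0$ and $\|r_n\|=o(\|v_n\|^2)$. By Taylor's formula and (A.12),
$$\Phi_n(W_n\circ P_n)-\Phi_n(P_n)=\tfrac12D^2\Phi(\mathrm{id})[v_n,v_n]+O(\|r_n\|)+o(\|v_n\|^2).$$
The right side is positive for large $n$, which contradicts (A.13). Q. E. D.
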